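# On the Memory Cost of Reward Binarisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing each reward by a random bit with the same mean keeps expected returns but destroys realised returns. We ask how much memory a binariser needs if it emits one bit per step, leaves the discount unchanged, and preserves every return to accuracy $\varepsilon$, up to scale and shift. Standard error feedback uses $O(1/\varepsilon)$ states. We show that the optimal exponent is smaller and is set by the denominator of the discount factor. For $\gamma=p/q>2^{-1/3}$ in lowest terms and a uniform grid of at least $q$ rewards, the least number of states is $\varepsilon^{-(1-1/\log_2 q)+o(1)}$. With $d$ bits per step the exponent is $\max\{0,1-d/\log_2 q\}$. The upper bounds use one machine for all environments, while the lower bounds already hold for a one-state MDP.

**Keywords:** reward, binarisation, return, memory, reward machine, MDP, discounting

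## 1. Introduction

Reward binarisation replaces the rewards of a reinforcement learning problem by zeros and ones. Catt, Hutter and Veness [CHV22] analyse two ways of doing this. Their single-bit scheme emits a random bit whose mean is the reward. Their multi-bit scheme spells the reward out in binary over several steps, under a modified discount.

One of their motivations is methods which condition on the return [VBH+15, CLR+21]. These methods use the return of an individual trajectory, which the single-bit scheme does not preserve: it turns the constant reward $1/2$ into a sequence of coin flips. The multi-bit scheme does preserve returns, but its length grows with the precision of the rewards. A binariser with memory can avoid both problems by recording what it owes the agent and paying later. In an MDP this memory multiplies the state space, so it is natural to ask how small it can be.

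We determine the optimal exponent for every rational discount factor above $2^{-1/3}\approx0.794$ and all sufficiently fine reward grids. If $\gamma=p/q$ in lowest terms, then accuracy $\varepsilon$ with $d$ bits per step takes $\varepsilon^{-\alpha+o(1)}$ states, where

$$\alpha=\max\left\{0,\;1-\frac{d}{\log_2 q}\right\}.$$

The numerator of $\gamma$ plays no part. As Table 1 shows, nearly equal discount factors can have very different costs.

| $\gamma$ | $q$ | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|
| 0.8 | 5 | 0.569 | 0.139 | 0 |
| 0.9 | 10 | 0.699 | 0.398 | 0 |
| 0.901 | 1000 | 0.900 | 0.799 | 0.599 |
| 0.99 | 100 | 0.849 | 0.699 | 0.398 |

Table 1: The memory exponent $\alpha$

The lower bound is a counting argument, and most of the work goes into matching it. When $\gamma$ is close to 1, many output strings pay off nearly the same debt. Our binariser uses this freedom as a covering code which keeps the remaining debt in a thin set. It thereby uses asymptotically all the capacity of the reward channel, even though the agent only adds up the discounted bits.

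## 2. Background

**Setup.** We follow the history based setting of [CHV22]. The reward set $\mathcal R\subset[0,1]$ is finite, and here consists of rational numbers. A policy $\pi$ maps histories to distributions over actions. An environment $\mu$ maps a history and an action to a probability distribution over observations and rewards.

**Returns and Values.** The discount factor is $\gamma=p/q\in(0,1)$, with $p$ and $q$ coprime. The return of a finite or infinite sequence $x=x_0x_1\dots$ is $G(x):=\sum_t\gamma^tx_t$. The value $V^\pi_\mu(h)$ is the expected return of the rewards which follow the history $h$.

**Error Feedback and Automata.** Carrying a geometrically growing error forward is the basis of noise-shaping quantisers [CG16]. Rounding such a quantity to a grid is the usual way to approximate discounted sums by automata [BH14, BKVW22]. Together these ideas give a single-bit binariser with $O(1/\varepsilon)$ states for $\gamma>1/2$, the best bound we know to follow from earlier work. Exact finite-state digit conversion is available when $1/\gamma$ is a Pisot number [Fro03], and exact automata for classifying returns when it is an integer [BGR+26]. Neither case includes a rational $\gamma>1/2$. From rational base numeration [AFS08] we borrow the idea of choosing digits by a divisibility condition.

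**Self-similar Measures.** Let $\nu$ be the law of $\sum_{t\ge0}\lambda^tu_t$, where the $u_t$ are independent and uniform on $\{0,\dots,D-1\}$ and $1/D<\lambda<1$. The one deep result we use is the following case of Hochman's theorem [Hoc14, Theorem 1.1].

> If there is a $C$ such that, for every $n$, the sums $\sum_{t<n}\lambda^tu_t$ of distinct words of length $n$ are at least $C^{-n}$ apart, then every Borel set of positive $\nu$-measure has Hausdorff dimension 1.

## 3. Finite-Memory Formulation

To treat single and multiple bits together, we allow outputs in $\Sigma:=\{0,\dots,D-1\}$. The single-bit case is $D=2$.

**Definition 1 (Binariser)** *A binariser consists of a finite set $\mathcal S$ of states, an initial state, and a map $\mathcal S\times\mathcal R\to\mathcal S\times\Sigma$. At each step it reads a reward, changes state and emits an output. We write $B_s(r)$ for the output sequence produced from state $s$ on the reward sequence $r$.*

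This is a reward machine [TKVM18] whose inputs are the original rewards.

**Definition 2 (Accuracy)** *A binariser is $\varepsilon$-accurate if there are a gain $g>0$ and a function $\varphi:\mathcal S\to\mathbb R$ such that, for all $s\in\mathcal S$ and $r\in\mathcal R^\infty$,*

$$|G(B_s(r))-\varphi(s)-g\,G(r)|\le g\varepsilon. \tag{1}$$

*We write $N_D(\varepsilon)$ for the least number of states of an $\varepsilon$-accurate binariser with $D$ output levels.*

The error is measured in the units of the original reward, so shrinking the gain does not relax the requirement. The offset $\varphi$ plays the role of a shaping potential [NHR99].

We could also allow random transitions and outputs, and ask that (1) hold almost surely for each $s$ and $r$. This makes no difference.

**Lemma 3** *Randomisation does not reduce $N_D(\varepsilon)$.*

**Proof** For each state and reward, keep one transition of positive probability. Fix $s$ and $r$. The first $n$ outputs of the resulting deterministic machine have positive probability under the random one, so they begin some sequence satisfying (1). The returns of the two output sequences differ by $O(\gamma^n)$. Let $n\to\infty$. ■

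Preserving returns also preserves values. Let $\overline V{}^\pi_\mu(h)$ be the expected return of the outputs which follow $h$.

**Proposition 4** *If an $\varepsilon$-accurate binariser is in state $s$ after $h$, then for all $\mu$ and $\pi$,*

$$|\overline V{}^\pi_\mu(h)-\varphi(s)-gV^\pi_\mu(h)|\le g\varepsilon .$$

*Hence every policy maximising $\overline V{}^\pi_\mu(h)$ is $2\varepsilon$-optimal at $h$ in $\mu$.*

**Proof** Take expectations in (1), and note that $\varphi(s)$ does not depend on $\pi$. ■

In particular $\mu$ may be a Bayesian mixture. The policies here act on the original histories. Hiding the original rewards can lose information in general [CHV22, Theorem 4], but loses none when they are determined by the actions and observations.

## 4. Memory Results

Our main result is the following.

**Theorem 5** *Let $\gamma=p/q>2^{-1/3}$, and let $\mathcal R$ contain an arithmetic progression with $q$ terms. Then*

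$$\lim_{\varepsilon\to0}\frac{\log N_2(\varepsilon)}{\log(1/\varepsilon)}=1-\frac1{\log_2q}.$$

It is the case $D=2$ of Theorems 7 and 10. Both rely on a standard fact about rational bases.

**Lemma 6** *If $u,v\in\{0,\dots,q-1\}^n$ are distinct, then $G(u)-G(v)$ is a nonzero integer multiple of $q^{-(n-1)}$.*

**Proof** Let $t$ be the last position where they differ. The integer $q^t(G(u)-G(v))$ is congruent to $(u_t-v_t)p^t$ modulo $q$, and this residue is nonzero. ■

### 4.1 Impossibility with few states

**Theorem 7** *Let $\mathcal R$ contain an arithmetic progression with $K$ terms and difference $\Delta>0$, where $D\le K\le q$. Then for $0<\varepsilon<\Delta/2$,*

$$N_D(\varepsilon)\ge\left(\frac{\Delta}{2\varepsilon}\right)^{\log_q(K/D)}.$$

**Proof** Put $n=\lceil\log_q(\Delta/2\varepsilon)\rceil$. By Lemma 6, the $K^n$ words of length $n$ over the progression have returns at least $\Delta q^{-(n-1)}>2\varepsilon$ apart.

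Suppose two of them, read from the initial state, give the same output and final state. After appending a common infinite continuation they give the same infinite output. By (1) their returns differ by at most $2\varepsilon$, a contradiction. Therefore $K^n\le D^n|\mathcal S|$. ■

For example, if $q\ge3$ then no finite machine converts the rewards $\{0,\frac12,1\}$ to single bits exactly.

### 4.2 Possibility with the optimal exponent

Throughout this subsection $2\le D\le q$ and $D\gamma^3>1$. A binariser which owes $y$ and pays the word $w\in\Sigma^L$ is left owing $\gamma^{-L}(y-G(w))$. We first show that many payments keep the debt under control.

**Lemma 8** *There are constants $b,c,\zeta>0$ such that the sets*

$$W_L(y):=\{w\in\Sigma^L:\ |\gamma^{-L}(y-G(w))-c|\le b\}$$

*satisfy $|W_L(y)|\ge(D\gamma)^Le^{-o(L)}$, uniformly for $|y-c|\le b+2\zeta$, as $L\to\infty$ through multiples of 3.*

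Proof idea: split the positions into three classes. By Hochman's theorem, the sums over each of the first two classes fill a set of subexponentially small measure. Changing a few digits in the third class brings the total to $y$. The full proof is in Appendix A.1.

Counting expansions of a given number is a well studied problem. Exponential lower bounds appear in [FS11, Bak12], and the related Bernoulli convolutions with rational parameter in $(1/2,1)$ were recently shown to be absolutely continuous [CFMZ26]. We include a proof because we need the full rate for $D$ digits, uniformly in $y$ and with control of the remainder.

Next we use this choice of payments to control a residue modulo $p^L$. The argument is the usual random construction of an additive complement (compare [Lor54]).

**Lemma 9** *For all large multiples $L$ of 3 there is a set $E$ of residues modulo $p^L$, with $|E|\le(q/D)^Le^{o(L)}$, having the following property. For every integer $X$ and every $y$ with $|y-c|\le b+2\zeta$, there are $w\in W_L(y)$ and $e\in E$ such that*

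$$X\equiv q^LG(w)+e \pmod{p^L}.$$

**Proof** By Lemma 6, the integers $q^LG(w)$ with $w\in W_L(y)$ are distinct. They lie in an interval of length $2bp^L$, so at most $2b+1$ of them share a residue. Let $F$ be the least number of residues they occupy, over all allowed $y$. Lemma 8 gives $F\ge(D\gamma)^Le^{-o(L)}$.

Each word belongs to $W_L(y)$ for a closed interval of values of $y$. There are therefore at most $4D^L+1$ different sets $W_L(y)$. Form $E$ by drawing

$$\left\lceil\frac{p^L}{F}\ln\big((4D^L+2)p^L\big)\right\rceil$$

residues independently and uniformly. For a given set $W_L(y)$ and residue $X$, each draw succeeds with probability at least $F/p^L$. All draws fail with probability at most $1/((4D^L+2)p^L)$. By the union bound, some $E$ works in every case. The size bound follows from $p^L/(D\gamma)^L=(q/D)^L$. ■

**Theorem 10** *Let $2\le D\le q$ and $D\gamma^3>1$. For every finite rational reward set,*

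$$\limsup_{\varepsilon\to0}\frac{\log N_D(\varepsilon)}{\log(1/\varepsilon)}\le1-\log_qD .$$

Proof idea: keep the debt on the grid $q^{-kL}\mathbb Z$. After each block of $L$ steps its numerator must be divided by $p^L$. Lemma 9 makes this division exact after one of only $|E|$ tiny corrections. The last $k$ corrections then determine the debt up to a bounded number of possibilities. The full proof is in Appendix A.2.

For MDPs, Theorem 5 gives the worst-case growth of the state space.

**Corollary 11** *Assume the hypotheses of Theorem 5, and put $\alpha=1-1/\log_2q$.*

*(a) Every MDP with state set $\mathcal O$ and rewards $r(o,a,o')\in\mathcal R$ has an extension with at most $|\mathcal O|\,\varepsilon^{-\alpha+o(1)}$ states, the same discount, and binary rewards determined by its transitions, whose returns satisfy (1). Its optimal policies are $2\varepsilon$-optimal in the original MDP.*

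*(b) Consider the one-state MDP with action set $\mathcal R$ in which action $a$ pays $a$. Suppose a binary reward MDP with these actions satisfies (1) almost surely from its initial state, for every action sequence. Then it has $\Omega(\varepsilon^{-\alpha})$ states.*

**Proof** For (a), take the product with the binariser and apply Proposition 4. In (b) the binary reward MDP is a randomised binariser. The proofs of Lemma 3 and Theorem 7 apply unchanged when (1) is assumed only at the initial state. ■

## 5. The Case of Multiple Bits

The multi-bit scheme of [CHV22] sends $d$ bits per step and gives bit $m\in\{0,\dots,d-1\}$ of step $n$ the discount $\gamma^n2^{-m}$. If the bits of step $n$ spell the integer $w$, they contribute $2^{1-d}\gamma^nw$ to the return. A scheme of this kind with memory is thus a binariser with $D=2^d$.

**Corollary 12** *Under the hypotheses of Theorem 5, for every $d\ge1$,*

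$$\lim_{\varepsilon\to0}\frac{\log N_{2^d}(\varepsilon)}{\log(1/\varepsilon)}=\max\left\{0,\;1-\frac d{\log_2q}\right\}.$$

**Proof** If $2^d\le q$, combine Theorems 7 and 10. Otherwise use only $q$ output levels, and apply Theorem 10 with $D=q$. ■

Each extra reward bit therefore lowers the exponent by the same amount, until it reaches zero. No other modification of the discount does better. Indeed, the proof of Theorem 7 uses only that reward sequences with equal outputs have returns within $2\varepsilon$, so it applies however the outputs are scored.

## 6. Discussion and Future work

We have not determined the single-bit exponent in two rational cases. For $1/2<\gamma<2^{-1/3}$ the lower bound holds, but our proof of Lemma 8 does not. For reward sets without a $q$-term progression the upper bound holds, but Theorem 7 is weaker. For instance, with $\gamma=0.99$ and $\mathcal R=\{0,\frac12,1\}$ our bounds on the exponent are about $0.088$ and $0.849$.

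The construction is asymptotic. To come within a fixed distance of the optimal exponent it uses a fixed delay and gain, both independent of $\varepsilon$. As that distance shrinks, the delay grows and the gain falls. It would be useful to know the best exponent at a prescribed gain, and what replaces $q$ when $\gamma$ is irrational.

## 7. Conclusion

Rewards can be binarised without extra time steps or a change of discount while preserving every return to any desired accuracy. The price is memory. For rational discount factors above $2^{-1/3}$ and fine reward grids, we found the exact exponent of this price and its linear trade-off with the number of reward bits.

## Appendix A.

### A.1 Proof of Lemma 8

Splitting digit positions into residue classes is a standard device for Bernoulli convolutions (see for example [Shm14]). Lemma 13 is in the spirit of the blowing-up lemma [Mar86], although we prove it by a density increment.

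Put $\lambda=\gamma^3$, $U=(D-1)/(1-\lambda)$ and $\Lambda(\omega)=\sum_t\lambda^t\omega_t$. Since $D\lambda>1$, the greedy algorithm writes every number in $[0,U\lambda^n]$ as $\sum_{t\ge n}\lambda^t\omega_t$ with digits in $\Sigma$.

Fix an integer $M\ge\max\{49,4U/\lambda^2\}$, and put $\sigma=M^{-1/2}$ and $\ell=\log M/\log(1/\lambda)>2$. For $j\ge0$, let $t_j$ be the least $t$ with $U\lambda^t\le M^{-j}$. *Block $j$* consists of the positions $t_j\le t<t_{j+1}$. Its length lies between $2$ and $2\ell$, and $t_j\ge j\ell$. Write $\Lambda_j(\omega)=\sum_{t\ge t_j}\lambda^t\omega_t$.

Call $\omega\in\Sigma^\infty$ *admissible* if every block begins with the digits $0,1$. Since $\lambda^{t_j+1}>\lambda^2M^{-j}/U\ge4M^{-j-1}$, an admissible $\omega$ satisfies

$$4M^{-j-1}\le\Lambda_j(\omega)\le U\lambda^{t_j}-4M^{-j-1}. \tag{2}$$

For a measurable set $A$ and an interval $I$, let $\operatorname{dens}(A,I)=|A\cap I|/|I|$, where $|\cdot|$ is Lebesgue measure.

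**Lemma 13** *Let $\omega$ be admissible, let $A,A'\subseteq\mathbb R$ be measurable, and let $I$ be an interval of length $1/M$ with*

$$\operatorname{dens}(A,I)\operatorname{dens}(A',I+\Lambda(\omega))\ge\delta>0.$$

*For every $n\ge1$ there is an $\omega'\in\Sigma^\infty$ such that $A+\Lambda(\omega')$ meets $A'$. It agrees with $\omega$ before position $t_0$, and differs from it in at most $16\sigma n+8\sigma^{-1}\ln(1/\delta)+1$ of the blocks $0,\dots,n-1$.*

**Proof** We maintain a level $i$, an interval $I$ of length $M^{-i}$, a sequence $\omega'$, and a set of marked blocks outside which $\omega'=\omega$. Initially $i=1$, $\omega'=\omega$ and nothing is marked. At each stage put

$$J=I+\Lambda(\omega'),\qquad \Phi=\operatorname{dens}(A,I)\operatorname{dens}(A',J).$$

*Adjustments.* Given $|\chi|\le M^{-i}$, the following operation changes $\Lambda(\omega')$ by $\chi$, up to an error of at most $M^{-i-3}$. The change therefore has size at most $2M^{-i}$. We use the operation at most once per level.

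Mark blocks $i-1,\dots,i+2$, and let $j$ be the first block in the maximal run of consecutive marked blocks containing them. Each earlier adjustment acted either wholly before block $j$, or wholly inside this run and at a level of at least $j+1$. Hence

$$|\Lambda_j(\omega')+\chi-\Lambda_j(\omega)|\le\sum_{i'\ge j+1}2M^{-i'}\le4M^{-j-1}.$$

By (2), $\Lambda_j(\omega')+\chi$ lies in $[0,U\lambda^{t_j}]$. Replace the digits of $\omega'$ from $t_j$ onwards by an expansion of this number, which changes $\Lambda(\omega')$ by exactly $\chi$. Then restore the digits of $\omega$ from $t_{i+3}$ onwards. This causes an error of at most $U\lambda^{t_{i+3}}\le M^{-i-3}$, and confines the changes to the current run.

*Descent.* While $i<n$, split $I$ into equal intervals $I_1,\dots,I_M$. Put $J_k=I_k+\Lambda(\omega')$ and

$$x_k=\frac{\operatorname{dens}(A,I_k)}{\operatorname{dens}(A,I)},\qquad y_k=\frac{\operatorname{dens}(A',J_k)}{\operatorname{dens}(A',J)}.$$

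Both families have mean 1. Let $x^*,y^*\ge1$ be their maxima.

Suppose first that $x^*y^*\le1+\sigma$. Averaging the inequality $(x^*-x_k)(y^*-y_k)\ge0$ gives

$$\frac1M\sum_kx_ky_k\ge1-(x^*-1)(y^*-1)\ge1-\sigma^2 .$$

Replace $I$ by an $I_k$ maximising $x_ky_k$, and go to level $i+1$. This multiplies $\Phi$ by at least $1-\sigma^2\ge e^{-2\sigma^2}$.

Suppose instead that $x^*y^*>1+\sigma$. Split an $I_k$ attaining $x^*$ into $M$ equal parts, and let $I'$ be a part where $A$ is densest. Split a $J_{k'}$ attaining $y^*$ into $M+3$ equal parts, and let $J'$ be a part where $A'$ is densest. The centres of $I'+\Lambda(\omega')$ and $J'$ both lie in $J$, so an adjustment brings them within $M^{-i-3}$ of each other. Since

$$\frac{|I'|-|J'|}{2}=\frac{3M^{-i-2}}{2(M+3)}>M^{-i-3},$$

the new interval $I'+\Lambda(\omega')$ contains $J'$. Replace $I$ by $I'$, and go to level $i+2$. As $\sigma\le1/7$, this multiplies $\Phi$ by at least

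$$(1+\sigma)\frac{M}{M+3}=\frac{1+\sigma}{1+3\sigma^2}\ge e^{\sigma/2}.$$

*Termination.* Once $i\ge n$, choose $f\in A\cap I$ and $f'\in A'\cap J$, which exist because $\Phi>0$. Make a last adjustment with $\chi=f'-f-\Lambda(\omega')$, omitting the restoring step. Then $f+\Lambda(\omega')=f'$.

If the descent made $T$ adjustments, then $\delta e^{-2\sigma^2n}e^{T\sigma/2}\le\Phi\le1$ at its end. Thus $T\le4\sigma n+2\sigma^{-1}\ln(1/\delta)$. Each of these adjustments marks four blocks, and the last adjustment marks at most one block below $n$. So at most $4T+1$ of the blocks $0,\dots,n-1$ have changed. ■

We now construct the sets to which Lemma 13 will be applied. Put $\kappa=(1-\gamma^2)U/4$, and partition $\mathbb R$ into half-open *cells* of length $\kappa\lambda^m$. A cell is *heavy* if it contains $\Lambda(u)$ for at least $(D\lambda)^m/m$ words $u\in\Sigma^m$. Let $H_m$ be the union of the heavy cells.

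**Lemma 14** *For each fixed $\rho>0$,*

$$\delta_m:=\inf_{x_0\in[0,U]}|H_m\cap[x_0-\rho,x_0+\rho]|\ge e^{-o(m)}.$$

**Proof** Let $\nu$ be as in Section 2. Lemma 6, applied to $\lambda=p^3/q^3$, verifies the hypothesis of Hochman's theorem.

Every $x_0\in[0,U]$ has an expansion, and fixing boundedly many of its digits forces the sum to lie within $\rho/2$ of $x_0$. So $\nu([x_0-\rho/2,x_0+\rho/2])\ge2\eta$ for some $\eta>0$ independent of $x_0$. Only $O(\lambda^{-m})$ cells meet $[0,U]$, so cells which are not heavy account for a fraction $O(1/m)$ of the words. Truncating to $m$ digits moves a sum by at most $U\lambda^m$. For large $m$, the truncated sum therefore lies in a heavy cell inside $[x_0-\rho,x_0+\rho]$ with probability at least $\eta$.

Suppose the lemma fails. Then for some $\tau\in(0,1)$ and infinitely many $m$, some $x_0$ has only $O(\lambda^{-(1-\tau)m})$ such cells. Their closed $U\lambda^m$-neighbourhood $F_m$ has $\nu(F_m)\ge\eta$, and is covered by that many intervals of length $O(\lambda^m)$. Hence $\limsup F_m$ has $\nu$-measure at least $\eta$ and Hausdorff dimension at most $1-\tau$. This contradicts Hochman's theorem. ■

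**Proof of Lemma 8.** Let $L=3m$, $n=\lceil m/\ell\rceil$ and $\rho=\gamma^2/(2M)$. Fix $x\in[\gamma^2U,(1+\gamma)U]$ and an admissible $\omega$. For fixed $M$, all estimates below are uniform in $x$ and $\omega$.

Call a heavy cell *reachable* from $\omega$ if it contains a point $f$ with

$$f+\gamma f'+\gamma^2\Lambda(\omega')=x, \tag{3}$$

where $f'\in H_m$, and $\omega'$ differs from $\omega$ in at most $33\sigma m$ of the first $m$ positions.

*Many cells are reachable.* Put $x_0=(x-\gamma^2\Lambda(\omega))/(1+\gamma)$, which lies in $[0,U]$. Let $H'$ be the union of the unreachable heavy cells, and suppose $|H'\cap[x_0-\rho,x_0+\rho]|\ge\delta_m/2$. Take

$$A=\gamma^{-2}H',\qquad A'=\gamma^{-2}(x-\gamma H_m),\qquad I=\gamma^{-2}[x_0-\rho,x_0+\rho].$$

The interval $I+\Lambda(\omega)$ contains $\gamma^{-2}(x-\gamma[x_0-\rho,x_0+\rho])$. By Lemma 14, the hypothesis of Lemma 13 holds with $\delta=e^{-o(m)}$. We obtain a solution of (3) with $f\in H'$. Since $t_n\ge m$, the number of changes among the first $m$ positions is at most $2\ell(16\sigma n+o(m))\le33\sigma m$ for large $m$. This contradicts the definition of $H'$.

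The reachable cells thus have total length at least $\delta_m/2$. There are therefore at least $\lambda^{-m}e^{-o(m)}$ of them.

*Counting words.* Admissible sequences have at least $D^{m-2n}$ different prefixes of length $m$. Fix one admissible extension $\omega$ of each prefix, and one solution of (3) for each cell reachable from it. Choose any $u,v\in\Sigma^m$ with $\Lambda(u)$ in the cell of $f$ and $\Lambda(v)$ in the cell of $f'$. Form the word

$$w=u_0v_0\omega'_0\;u_1v_1\omega'_1\dots u_{m-1}v_{m-1}\omega'_{m-1}.$$

By (3),

$$x-G(w)=(f-\Lambda(u))+\gamma(f'-\Lambda(v))+\gamma^2\sum_{t\ge m}\lambda^t\omega'_t\;\in\;\gamma^L[-2\kappa,\;\gamma^2U+2\kappa].$$

By the choice of $\kappa$, this says that

$$|\gamma^{-L}(x-G(w))-\gamma^2U/2|\le U/2. \tag{4}$$

The word $w$ determines $u$, $v$ and the reachable cell. It determines the prefix of $\omega$ up to $V:=\sum_{i\le33\sigma m}\binom miD^i$ possibilities. The number of words satisfying (4) is therefore at least

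$$\frac{D^{m-2n}}{V}\,\lambda^{-m}e^{-o(m)}\left(\frac{(D\lambda)^m}{m}\right)^2=\frac{(D\gamma)^Le^{-o(m)}}{D^{2n}V}.$$

As $M\to\infty$ we have $\ell\to\infty$ and $\sigma\to0$, so $\limsup_m m^{-1}\ln(D^{2n}V)\to0$. Condition (4) does not involve $M$. Hence at least $(D\gamma)^Le^{-o(L)}$ words satisfy it, uniformly in $x$.

*Recentring.* Set

$$b=U/2,\qquad c=(1+\gamma+\gamma^2)U/2,\qquad \zeta=\gamma(1-\gamma)U/8.$$

The allowed range of $x$ is exactly $|x-c|\le b+4\zeta$. If $|y-c|\le b+2\zeta$ and $L$ is large, then $x=y-\gamma^L(c-\gamma^2U/2)$ lies in this range. For this $x$, condition (4) says that $w\in W_L(y)$. ■

### A.2 Proof of Theorem 10

**Proof** Fix $L$ and $E$ from Lemma 9, and put $P=p^L$ and $Q=q^L$. Let $\theta$ be a common denominator of $\mathcal R$ divided by a power of $Q$, chosen so that $\theta/(1-\gamma)\le\zeta$. There is then an integer $k_0\ge1$ such that $\theta G(r)$ and $G(w)$ lie in $Q^{-k_0}\mathbb Z$ for all $r\in\mathcal R^L$ and $w\in\Sigma^L$.

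Let $k>k_0$ satisfy $Q^{1-k}\le\zeta$. Implied constants below do not depend on $k$. Let $E_k\subseteq\{0,\dots,P-1\}$ represent the residues $Q^{k-1}E$ modulo $P$.

*The machine.* It keeps a debt $z\in Q^{-k}\mathbb Z$ with $|z-c|\le b+\zeta$, starting from any fixed such value. After reading a block $r\in\mathcal R^L$, it forms $y=z+\theta G(r)$. Then $y\in Q^{-k}\mathbb Z$ and $|y-c|\le b+2\zeta$.

As $Q$ is invertible modulo $P$, there is an integer $X$ with $Q^{k-1}X\equiv Q^ky\pmod P$. Lemma 9 gives $w\in W_L(y)$ and $e\in E_k$ with

$$Q^k(y-G(w))\equiv e\pmod P .$$

The machine picks such a pair by a fixed rule, emits $w$ during the next block, and sets

$$z'=\frac QP\left(z+\theta G(r)-G(w)-eQ^{-k}\right). \tag{5}$$

The congruence gives $z'\in Q^{-k}\mathbb Z$. Since $w\in W_L(y)$, we also have $|z'-c|\le b+Q^{1-k}\le b+\zeta$. During the first block the machine emits zeros.

A state consists of the debt, the rewards read so far in the current block, and the unsent part of the current output word. We keep only reachable states. The last two components take $O(1)$ values.

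*Number of states.* Write $Z=Q^kz$. By (5) and the choice of $k_0$,

$$Z'\equiv P^{-1}Q\,(Z-e)\pmod{Q^{k-k_0}},$$

where $P^{-1}$ is the inverse modulo $Q^{k-k_0}$. After $k$ iterations, the coefficient of the starting value is zero modulo $Q^{k-k_0}$. So the residue of $Z$ is determined by the last $k$ corrections $e$, or by the list of all corrections if there have been fewer than $k$.

At most $(k+1)|E|^k$ residues can therefore occur. As $Z$ lies in an interval of length $2(b+\zeta)Q^k$, each residue accounts for $O(1)$ debts. The machine has $O(k|E|^k)$ states.

*Accuracy.* Consider a state $s$ with debt $z$, rewards $u\in\mathcal R^j$ already read in the current block, and unsent outputs $v\in\Sigma^{L-j}$. Let $r\in\mathcal R^\infty$ be the future rewards. Let $w^{(i)}$ and $e_i$, for $i\ge0$, be the choices made from now on. Iterating (5), and using that the debt is bounded, gives

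$$G(w^{(0)}w^{(1)}\cdots)=z+\theta G(ur)-\beta,\qquad 0\le\beta:=Q^{-k}\sum_{i\ge0}\gamma^{Li}e_i\le\frac{PQ^{-k}}{1-\gamma^L}.$$

The future output is $vw^{(0)}w^{(1)}\cdots$, so

$$G(B_s(r))=\underbrace{G(v)+\gamma^{L-j}\big(z+\theta G(u)\big)}_{\varphi(s)}+\theta\gamma^LG(r)-\gamma^{L-j}\beta .$$

Thus (1) holds with gain $g=\theta\gamma^L$ and accuracy $O(Q^{-k})$.

*The exponent.* Taking $k=\log_Q(1/\varepsilon)+O(1)$ yields

$$\limsup_{\varepsilon\to0}\frac{\log N_D(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\log|E|}{\log Q}\le\frac{L\log(q/D)+o(L)}{L\log q}.$$

Letting $L\to\infty$ gives the bound $1-\log_qD$. ■
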